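# Existence of the Ground-State Entropy of Random Vertex Cover at Every Mean Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation methods control the free energy of a diluted spin glass, but they give only an upper bound on its number of exact ground states. Here the matching lower bound is proved for vertex covers of the Erdős–Rényi graph $G(N,c/N)$, at every fixed $c>0$. The logarithm of the number of minimum covers, divided by $N$, converges in probability, and its limit is the zero-temperature limit of the thermal entropy density. With high probability, every minimum cover is connected to a family carrying this whole entropy by exchanges of arbitrarily slowly growing size. No form of replica-symmetry breaking is assumed. The proof does not evaluate the limit numerically.

---

An optimization problem with a discrete energy function can be given a residual entropy in two ways. One may count the exact ground states of a finite instance and then let its size grow, or one may take the infinite system first and then cool it. The second procedure also counts states of subextensive excess energy, so it bounds the first from above. Whether the two agree is the classical question behind the third law of thermodynamics [1]. In a spin glass, a family of low entropy might beat all others in energy by a margin that is invisible in the thermodynamic limit.

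Zhou and Zhou [2] estimated the ground-state entropy of random vertex cover by a cavity calculation at temperature zero, in agreement with the enumerations of Ref. [3]. Above the replica-symmetry-breaking threshold $c=e$, they found a gap between this estimate and their lowest-temperature entropies, which they could not remove. On the rigorous side, the ground-state energy and the free energy converge for every $c$ [4], and the Mézard–Parisi formula is now known for broad classes of diluted models [5]. Neither result counts exact ground states. For $c<e$ the unfrozen vertices form pairs joined by random edges [6], a structure close to random 2-SAT, whose entropy is known [7]. On regular graphs of large degree, the clusters of optimal covers are described by one-step symmetry breaking [8]. At intermediate connectivities the one-step solution is predicted to be unstable, and neither description is available.

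In this paper we prove that the two entropies agree for every $c$. We study the pattern of frozen and unfrozen vertices of a nearly optimal cover and establish three facts. Its local statistics do not depend on the cover. A typical graph has subexponentially many patterns with these statistics. The same holds for the expected number of patterns, once the statistics are fixed to large depth. The last fact is needed because unfrozen vertices may percolate, so local statistics need not by themselves determine the number of covers sharing a pattern.

Let $\mathcal G=G(N,c/N)$. We describe a vertex cover by its uncovered vertices, which form an independent set $\sigma$. Let $\alpha(\mathcal G)$ be the largest size of such a set, and let $Z(\beta)=\sum_\sigma e^{\beta|\sigma|}$, where $\beta=1/T$. By Theorems 1 and 2 of Ref. [4], $\alpha(\mathcal G)/N\to\alpha$ and $N^{-1}\log Z(\beta)\to\phi(\beta)$ in probability, for $\beta\ge0$. The function $g(\beta)=\phi(\beta)-\beta\alpha$ is convex, nonincreasing and nonnegative. Hence $\beta g'(\beta)\to0$ for either one-sided derivative, and the thermal entropy $s(T)=\phi-\beta\phi'$ has the limit
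$$s^0=\lim_{T\to0}s(T)=\lim_{\beta\to\infty}g(\beta).\tag{1}$$

A *swap* changes an independent set on a finite connected set of vertices, preserving independence and size. Let $S_{\mathcal G}$ be the logarithm of the number of minimum vertex covers. For a sequence $\ell_N\to\infty$, let $S^{\rm loc}_{\mathcal G}$ be the minimum, over these covers, of the logarithm of the number reachable by successive swaps of at most $\ell_N$ vertices.

**Theorem.** *For every fixed $c>0$ and every sequence $\ell_N\to\infty$, both $S_{\mathcal G}/N$ and $S^{\rm loc}_{\mathcal G}/N$ converge in probability to $s^0$.*

Since $S^{\rm loc}_{\mathcal G}\le S_{\mathcal G}\le\log Z(\beta)-\beta\alpha(\mathcal G)$, only the lower bound on $S^{\rm loc}_{\mathcal G}$ needs proof. It suffices to obtain it along a further subsequence of any subsequence of $N$, so we pass to subsequences freely.

We write "whp" for "with probability tending to one", and $o_\ell(1)$ for a quantity that vanishes when first $N$ and then $\ell$ tends to infinity. The *empirical law* of a vertex labeling is the law of the labeled graph seen from a uniform vertex. Its limits in the local weak topology are unimodular laws on the Poisson($c$) Galton–Watson tree [9]. An *edit* changes one edge or one label. We use the following standard facts.

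1. For small $\varepsilon$, making $\varepsilon N$ edits to a labeled $\mathcal G$ changes its empirical law little. A finite-valued measurable function of a rooted tree can be approximated in probability by a function of a bounded ball.
2. In $\mathcal G$ and in configuration models, a function that changes by at most one per edit deviates from its mean by $\varepsilon N$ with probability at most $2e^{-b\varepsilon^2N}$. Here $\varepsilon\le1$, and $b$ depends only on a bound on the mean degree. In particular, the random graph is whp within $o(N)$ edits of any set whose probability is bounded below.
3. For every $\varepsilon>0$ there is $\delta>0$ such that whp every set of at most $\delta N$ vertices of $\mathcal G$ spans at most $1+\varepsilon$ edges per vertex.

Call a law $\mu$ of an independent set on the tree *optimal* if it has density $\alpha$ and each neighborhood of $\mu$ whp contains the empirical law of an independent set of $\mathcal G$. By fact 2, a probability bounded below is enough. So if a random independent set has size $\alpha N-o(N)$ and its empirical law converges in distribution, the limit is almost surely optimal. Under an optimal law no finite change enlarges $\sigma$, since otherwise linearly many such changes could be made in $\mathcal G$.

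We begin with the structure of such a set on the tree. A vertex is *unfrozen* if it belongs to a swap. Put $\xi(\sigma)_v=*$ for unfrozen $v$, and $\xi(\sigma)_v=\sigma_v\in\{0,1\}$ otherwise. Allowing only swaps of at most $\ell$ vertices defines a local approximation $\xi^\ell(\sigma)$.

As in the frozen model of Ref. [8], a *pattern* is a labeling by $0,1,*$ together with a perfect matching $x\mapsto\bar x$ of the $*$-vertices. We require that all neighbors of a $1$ are $0$, and that every $0$ has at least two neighbors labeled $1$. A *solution* of the pattern is an independent set containing every $1$, no $0$, and one vertex of each pair.

For distinct $*$-vertices write $x\Rightarrow y$ if $x$ is adjacent to $\bar y$. A solution containing $x$ must then contain $y$, and $x\Rightarrow y$ is equivalent to $\bar y\Rightarrow\bar x$. The pattern is *short-ranged* if it has no infinite chain of implications. Its labels then determine its matching, because two perfect matchings of a forest differ along infinite alternating paths.

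**Lemma 1.** *If no finite change enlarges $\sigma$, then $\xi(\sigma)$ is a pattern, with a canonical matching, and $\sigma$ is a solution. Conversely, if $\sigma$ solves a short-ranged pattern, then $\xi(\sigma)$ is that pattern.*

*Proof.* For a finite set $D$ outside $\sigma$, let $\partial D$ be its set of neighbors in $\sigma$. Then $|\partial D|\ge|D|$. Indeed, a minimal violating set is connected through $\partial D$, hence independent in a tree, and it would enlarge $\sigma$.

Call $D$ *tight* if equality holds. By submodularity, unions of tight sets are tight. The unfrozen vertices are those lying in $D\cup\partial D$ for some tight $D$. Hall's theorem matches $D$ onto $\partial D$. This matching is unique in a forest, so it is consistent as $D$ grows. A vertex outside $\sigma$ with at most one frozen neighbor in $\sigma$ can be added to a large enough tight set. This proves the first assertion.

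In a short-ranged pattern, a $*$-vertex outside $\sigma$ forms a tight set with the vertices outside $\sigma$ that it implies. A set containing $j\ge1$ zeros is not tight: in a forest these zeros have at least $j+1$ neighbors labeled $1$, and each $*$-vertex of the set contributes its partner. ∎

To exclude infinite chains we use a form of insertion tolerance [10]. Cutting an edge at the root produces two rooted trees. Call $\mu$ *$\theta$-tolerant* if the intensity measure of such pairs dominates $\theta\,\mu\otimes\mu$ on pairs whose roots are not both in $\sigma$. Our examples come from measures on independent sets of the form
$$P(\sigma\mid\mathcal G)\propto e^{\beta|\sigma|+W(\mathcal G,\sigma)},\tag{2}$$
where $W$ changes by at most $L$ per edit. If the edge $e$ is not inside $\sigma$, then $P(\mathcal G+e,\sigma)\ge(c/N)e^{-2L}P(\mathcal G,\sigma)$. One insertion does not affect the limiting empirical law, so that law is almost surely $ce^{-2L}$-tolerant.

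Call an unfrozen vertex outside $\sigma$ *spare*. Its *depth* is the length of the longest chain of implications starting from it and passing through spare vertices. This is finite, since such chains stay inside a tight set.

**Lemma 2.** *Let $\mu$ be optimal and $\theta$-tolerant, with $\theta>0$. The root is spare with depth at least $j$ with probability at most $2/(\theta j)$. Moreover, $\xi(\sigma)$ is almost surely short-ranged.*

*Proof.* Join a spare vertex $x$ of one tree to the partner of a spare vertex $y$ of another. This creates $x\Rightarrow y$ and changes neither labels nor pairs. Indeed, a tight set of the joined tree splits into two tight sets, and any two tight sets can be enlarged to include $y$.

Fix $k>j$, and let $u_k$ be the probability that the root is spare with depth at least $k$. If spare vertices exist, repeated joining gives $u_k>0$. From a root $v_0$ of depth in $[j,k)$, draw a chain $v_0\Rightarrow\cdots\Rightarrow v_j$ of spare vertices. Choose each step uniformly among those that can be completed. For each $i<j$, consider joining $v_i$ to an independent tree so that it implies a vertex of depth at least $k$. Tolerance and mass transport give
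$$\theta j\,u_k\,P(j\le\text{depth}<k)\le \mathbb E\sum_e\omega(e).$$
The sum is over implications $e=(x\Rightarrow y)$ with $y$ of depth at least $k$, whose removal leaves the root with depth in $[j,k)$. The weight $\omega(e)$ is the probability that the chain drawn after this removal visits $x$ at some step $i<j$.

The sum is empty unless the root has depth greater than $k$. All $e$ of positive weight lie on one chain from the root, since otherwise removing one would leave the root deep. At the tail of each there is another admissible step, so the $i$th has weight at most $2^{1-i}$. The right side is thus at most $2u_k$, and $k\to\infty$ gives the first assertion.

Next let $X$ be the set of spare vertices at which an infinite backward chain of spare vertices ends, and suppose $P(X)>0$. Let $X_k$ be its subset of depth at least $k$. Then $P(X_k)>0$ by unimodularity, and $P(X_k)\to0$. Each $v\in X_k$ has $n_v\ge1$ immediate predecessors in $X$, all of which lie in $X_k$. Joining an independent vertex of $X$ to $\bar v$ gives
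$$\mathbb E[n_v;\ v\in X_k,\ n_v\ge2]\ge\theta P(X)P(X_k).$$
So $n_v$ has mean at least $1+\theta P(X)/2$ on $X_k$. The set $X_k$ and its partners then span at least $1+\theta P(X)/4$ edges per vertex, contradicting fact 3 for large $k$. Thus $X$ is empty.

Finally, an infinite chain of implications cannot stay among spare vertices, and once it enters $\sigma$ it stays there. Its partners would then form an infinite backward chain of spare vertices. ∎

We also need a variant. Suppose some vertices are marked, and $c$-tolerance is known only between roots farther than $r$ from all marks. Use only starting roots with no mark within distance $r+2j+1$, and count in $u_k$ only vertices whose partner is farther than $r$ from all marks. The insertions preserve the latter property, so the same proof gives
$$P(\text{depth}\ge j)\le\frac2{cj}+P(\text{a mark lies within distance }r+2j+1).\tag{3}$$

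We now show that, at low temperature, the entropy of (2) comes from swaps.

**Lemma 3.** *Fix $L$, $\varepsilon>0$ and $\ell_0\le\ell$, and draw $\sigma$ from (2). One can reveal $\sigma$ on a random set of $\varepsilon N+o(N)$ vertices, chosen without looking at $\sigma$, so that the following holds. If $\sigma'$ is a second sample conditioned on the revealed values and $o$ is a uniform vertex, then, uniformly in $W$,*
$$P\big(\xi^\ell(\sigma)_o\ne *,\ \ \xi^{\ell_0}(\sigma')_o\ne\xi^\ell(\sigma)_o\big)\le(1-\varepsilon)^\ell+\varepsilon\ell_0+o_\beta(1).$$

*Proof.* First reveal $\sigma$ on the balls of radius $2\ell+2$ around $K$ uniform vertices. Here $K$ is uniform on $\{0,\dots,K_N\}$ and $K_N\to\infty$ slowly. Let $m$ be the conditional measure. By the chain rule, the spins on two further random balls have expected mutual information $o(1)$. This is the pinning lemma [11].

For a uniform edge $uw$, the triple $(\mathcal G-uw,u,w)$ is within $o(1)$ in total variation of $\mathcal G$ with two uniform vertices. Restoring the edge multiplies the measure by the hard constraint, by a factor between $e^{-L}$ and $e^L$, and by a normalization bounded in terms of $\beta$ and $L$. Hence, for configurations $(a,b)$ and $(a',b')$ near the two ends of the edge with $a_u=a'_u$,
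$$m(a,b')\,m(a',b)\ge e^{-4L}m(a,b)\,m(a',b')-o(1).\tag{4}$$

Restrict $m$ to the ball of radius $\ell+1$ around $o$. Take any joint limit of $(m,\sigma,\sigma')$ as $N\to\infty$ and then $\beta\to\infty$. Both samples lie in the support of the limiting $m$. This support is closed under swaps in the interior of the ball, and no configuration in it can be enlarged there. By (4) and induction over subtrees, a configuration is supported as soon as its restriction to each vertex and edge is supported.

Define a cascade from $\sigma$ as follows. Change the spin at $o$, and keep changing any neighbor that would otherwise form an unsupported pair with a changed vertex. The cascade depends only on $(m,\sigma)$. Suppose a supported $\sigma''$ differs from $\sigma$ at $o$. Then the cascade lies in $\sigma\triangle\sigma''$. If it has fewer than $\ell$ vertices, it produces a supported configuration, necessarily of the same size, so it is a swap.

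Complete the revealed set by a set $\Pi$ containing each vertex independently with probability $\varepsilon$. It is independent of $(m,\sigma)$, and also of $(m,\sigma')$. On the event in the lemma we may take $\sigma''$ to be either $\sigma'$, or $\sigma'$ after a swap of at most $\ell_0$ vertices. That swap meets $\Pi$ with probability at most $\varepsilon\ell_0$. Otherwise the cascade has at least $\ell$ vertices and avoids $\Pi$, which has probability at most $(1-\varepsilon)^\ell$. ∎

**Lemma 4.** *Let $\nu$ be a unimodular law of short-ranged patterns whose solutions have density $\alpha$. For every $\eta>0$ there are $\delta>0$ and a neighborhood $U$ of $\nu$ such that, whp, every graph within $\delta N$ edits of $\mathcal G$ has at most $e^{\eta N}$ labelings with empirical law in $U$.*

*Proof.* By fact 1 it suffices to treat $\mathcal G$ itself. Let $n(x)$ be the number of vertices implied by $x$. In each pair choose the vertex with smaller $n$, tossing a fair coin in case of a tie. If $x$ is chosen and $x\Rightarrow y$, then $n(y)<n(x)\le n(\bar x)<n(\bar y)$. So this rule gives a solution, as in Ref. [12]. Call its law $\mu^\circ$, and let $t$ be the density of tied pairs. By Lemma 1, the solution determines the pattern.

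Choose $\ell_0$ large, then $\varepsilon\ll1/\ell_0$, then $\ell\gg1/\varepsilon$. For empirical laws near $\mu^\circ$, the labelings $\xi^{\ell_0}(\sigma)$ and $\xi^\ell(\sigma)$ nearly agree. Also, apart from ties and few errors, $\sigma$ is a local function of $\xi^{\ell_0}(\sigma)$.

Let $W$ be $-L$ times the edit distance from $(\mathcal G,\sigma)$ to the pairs whose empirical law lies in a small neighborhood of $\mu^\circ$. Take $L$ large, then $\beta$ large, and finally $U$ small.

Suppose that, with probability bounded below, more than $e^{\eta N}$ labelings lie in $U$. Apply to each a fine local approximation of the rule, with all choices of coins, and delete the few conflicts. A typical result determines the labeling and the coins up to few errors. Hence the logarithm of the partition function of (2) is at least $N(\beta\alpha+t\log2+3\eta/4)$. By concentration the same holds in mean, up to $o(N)$. Since $W\le0$ and $|\sigma|\le\alpha(\mathcal G)$,
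$$H(\sigma\mid\mathcal G)\ge N(t\log2+3\eta/4)-o(N),\qquad \mathbb E|W|\le N\log2+o(N).$$

The second inequality puts the empirical law of $\sigma$ near $\mu^\circ$ with probability close to one. By Lemma 3 and symmetry, $\xi^{\ell_0}(\sigma)$ and $\xi^{\ell_0}(\sigma')$ then nearly agree. Fano's inequality gives $H(\xi^{\ell_0}(\sigma)\mid\mathcal G)\le\eta N/4$. Thus $H(\sigma\mid\mathcal G)\le N(t\log2+\eta/2)$, a contradiction. ∎

The next step compares two optimal laws by placing them in the two halves of one random graph. There are too few patterns for any of them to detect the halves.

**Lemma 5.** *Along a given subsequence, all optimal laws give $\xi(\sigma)$ the same law $\nu$, and $\nu$ is carried by short-ranged patterns.*

*Proof.* Let $\mu_1,\mu_2$ be optimal. Split $G(2N,c/2N)$ at random into equal halves, and mark each vertex with probability $\delta$. An $r$-ball will consist of the edges and spins at vertices of distance less than $r$ from its center. For a finite list of such trees $t$, with $|t|$ vertices, put
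$$\mathrm{Err}(\sigma)=\sum_{i=1,2}\ \sum_t\big|N_{i,t}(\sigma)-2N\delta\,2^{-|t|}\mu_i(t)\big|.$$
Here $N_{i,t}$ counts the marked vertices whose $r$-ball lies in half $i$ and is isomorphic to $t$.

We first find, whp, an independent set with $|\sigma|=2\alpha N-o(N)$ and $\mathrm{Err}=o(N)$. Cut the crossing edges into half-edges. The function $\mathrm{Err}$ is determined by $\sigma$ and the cut graph, since a ball lies in one half exactly when it contains no cut edge.

Pair the half-edges uniformly inside each half. Up to $o(N)$ edits this gives two copies of $\mathcal G$, in which a random half of the edges are the re-paired ones. In copy $i$ choose an independent set with empirical law tending to $\mu_i$, without looking at the marks or at which edges were re-paired. The union has $\mathrm{Err}\le\varepsilon_NN$ whp, for some $\varepsilon_N\to0$.

We return to the crossing pairing by the interpolation of Refs. [4,13]. For a partial pairing, let $V(\sigma)$ count the paired edges inside $\sigma$. Maximize $|\sigma|-2V(\sigma)$ over independent sets of the cut graph with $\mathrm{Err}\le\varepsilon_NN$, taking the value zero if there are none. If forcing $\sigma_u=0$ lowers the maximum by $f_u$, then adding $uw$ lowers it by
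$$\min(2,f_u,f_w)=\sum_{j=1,2}\mathbf 1[f_u\ge j]\,\mathbf 1[f_w\ge j].$$
This kernel is positive semidefinite. Let $\Phi(a,b,k)$ be the expected maximum with $a$ and $b$ random pairs inside the two halves and $k$ crossing pairs. While at least $N^{2/3}$ half-edges remain vacant in each half,
$$\Phi(a,b,k+1)\ge\tfrac12\big[\Phi(a+1,b,k)+\Phi(a,b+1,k)\big]-O(N^{-2/3}).$$

Start with all but $2N^{2/3}$ of the crossing pairs, and iterate. The numbers $a,b$ are then binomial, with fluctuations of order $\sqrt N$. So the crossing pairing has expected maximum at least $2\alpha N-o(N)$. Since $|\sigma|-V(\sigma)$ is at most the independence number, whp the maximum is $2\alpha N-o(N)$ and a maximizer has $V=o(N)$. Deleting $o(N)$ of its vertices gives the required set.

Now sample from (2) with $W=-L\,\mathrm{Err}$ and with $\beta\to\infty$ slowly. The list of trees is finite, so $W$ changes by a bounded amount per edit. Comparison with the set just found bounds the mean of
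$$\beta\cdot(\text{size deficit})+L\,\mathrm{Err}$$
by $2N\log2+o(N)$. We can therefore select a limiting empirical law $\mu$ that is optimal and tolerant, and has $\mathrm{Err}/2N\le1/L$. An edge between vertices farther than $r$ from the marks does not change $W$, so (3) holds as well.

By Lemma 2 the pattern of $\mu$ is short-ranged. By Lemma 4, at most $e^{\eta N}$ labelings are near its law, with $\eta$ arbitrarily small. This list depends only on the graph. For each member, a fixed deviation from independence of the halves and marks has exponentially small probability. A union bound shows that, under $\mu$, the halves and marks are independent of the tree and its pattern.

Restrict $\mu$ to the event that the root is marked and its $r$-ball $t$ lies in half $i$, and multiply by $2^{|t|}/\delta$. The result is a probability law with the same pattern law as $\mu$, in which $\sigma$ solves the pattern. If the list and $L$ are large, the law of $\sigma$ on the $r$-ball is as close as we wish to $\mu_i$.

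Finally let $r\to\infty$, with $\delta$ so small that the last term of (3) vanishes for each $j$. Then $\xi^\ell$ approximates $\xi$ uniformly along the sequence of laws $\mu$, and the pairs are approximated in the same way. A subsequential limit is optimal and $c$-tolerant, and its pattern law $\nu$ is the limit of their pattern laws. By Lemma 2, $\nu$ is carried by short-ranged patterns. In the limit of the couplings, a set of law $\mu_i$ solves a pattern of law $\nu$. Lemma 1 finishes the proof. ∎

It remains to pass from local statistics to the number of solutions. We do this by bounding the expected number of patterns, using the colored configuration models of Ref. [14]. Conditions under which typical and expected counts of labelings agree were studied in Ref. [15].

Let $\mathcal G_\Delta$ be $\mathcal G$ with all edges at vertices of degree above $\Delta$ deleted, and let $\nu_\Delta$ be the corresponding truncation of $\nu$. Given its degrees, $\mathcal G_\Delta$ is a uniform matching of half-edges conditioned on simplicity, an event of probability bounded below. We order the half-edges at each vertex at random.

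Fix a depth $R$ and a labeling. The *color* $k$ of a half-edge is the ordered pair of labeled depth-$R$ trees on the two sides of its edge, with cycles unfolded. Let $\bar k$ be the reversed pair. The *type* of a vertex is its label together with the list of its colors. By induction on depth, any matching that always joins $k$ to $\bar k$ reproduces the same types.

The *profile* $q$ records the number of vertices of each type, up to order. There are polynomially many profiles. Let $A_R(q)$ be the expected number of labelings with profile $q$ under the uniform matching. Weighting each matching by its number of such labelings gives a random graph $\mathcal G(q)$. Given the types, it is a uniform color-respecting matching.

Let $w$ be a law on finitely many types, invariant under reordering, with mean degree $d>0$ and color frequencies $p_k=p_{\bar k}>0$. In its *Markov tree* the root type has law $w$, and each half-edge of color $k$ leads to an independent vertex entered through color $\bar k$. For $0<\gamma<1$ put
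$$\psi(k,l)=\gamma+(1-\gamma)\,\mathbf 1[l=\bar k]/p_k,\qquad \rho=(1-\gamma)d/2 .$$

In the *planted model*, $N$ vertices receive independent types $\tau_v$ of law $w$. A Poisson($\rho N$) number of edges receive independent color pairs of law $p_kp_l\psi(k,l)$. Each end is attached to a uniform vacant half-edge of its color. In the *null model* the ends ignore colors. In both we condition on there being enough half-edges, which fails with exponentially small probability. Let $D_N$ be the relative entropy of the planted law of the uncolored graph, vacant half-edges included, with respect to the null law.

To *add noise* to a graph, delete each edge with probability $\gamma$, and uniformly re-pair a random fraction $\gamma$ of the rest. This turns the Markov tree into the local limit $\mathcal T_\gamma$ of the planted model.

**Lemma 6.** *Suppose $\limsup D_N/N>\kappa>0$. Then there are sets $\mathcal A_N$ of graphs with two properties. For large $N$ and any degrees, a uniform matching lies in $\mathcal A_N$ with probability at most $e^{-\kappa N/2}$. Every sequence of typed graphs converging locally to the Markov tree eventually lies in $\mathcal A_N$.*

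*Proof.* The first half is a cavity computation with pinning [11,16]. Closely related computations for planted matchings appear in Ref. [17].

Reveal each type with probability $\varepsilon$, where $\varepsilon$ is uniform on $(0,\varepsilon_0)$ and $\varepsilon_0\log(\text{number of types})<\kappa/8$. In the null model, draw revealed types from $w$ given the degree. This can only increase the relative entropy.

The likelihood ratio is an average over $\tau$ of $\prod_e\psi$, times factors for the revealed types, times
$$\Theta=(n)_{m}\prod_k\frac{p_k^{m_k}}{(n_k)_{m_k}}.$$
Here $n_k$ half-edges have color $k$ and $m_k$ of them are used, $n$ and $m$ are the totals, and $(n)_m$ is a falling factorial. Outside an event of superpolynomially small probability, $n_k/n\to p_k$ and $m_k/n_k\to1-\gamma$. The same holds for a posterior sample, which has the law of the true $\tau$. For such $\tau$, a bounded modification changes $\Theta$ by a factor $1+o(1)$. So under bounded modifications the posterior behaves as a Gibbs measure with edge weight $\psi$.

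Regard types as indicator vectors. Revealing $\tau_v$ lowers the expected posterior variance of $\tau_o$ by at least $|\mathrm{Cov}(\tau_o,\tau_v)|^2$. Therefore
$$\int_0^{\varepsilon_0}\mathbb E\sum_v|\mathrm{Cov}(\tau_o,\tau_v)|^2\,d\varepsilon\le1.\tag{5}$$
In particular, two random vertices are asymptotically independent under the posterior, and hence so are any finitely many [18].

A vacant half-edge $h$ sends the message
$$y_h(l)=\sum_k\psi(l,k)\,P(h\text{ has color }k\mid\text{observations}).$$
Its entries are bounded above, and below by $\gamma$. Let $\pi$ be a limit in distribution, jointly with $\varepsilon$, of the empirical law of color and message on vacant half-edges.

Remove a bounded ball around a random vacant half-edge, or finitely many random edges. The numbers of edges of given colors are Poisson with large means. So the remainder is within $o(1)$ in total variation of a planted model, and the attachment points are uniform vacant half-edges of the required colors. By (5) they decouple, and restoring the removed part appreciably changes only $o(N)$ marginals.

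Applying this at two independent roots shows that $\pi$ is almost surely a fixed point of belief propagation on $\mathcal T_\gamma$. The posterior on a ball converges to the tree posterior, with boundary messages drawn independently from $\pi$ given their colors.

Let $I_e$ be the mutual information of the two messages on an edge of $\mathcal T_\gamma$. Let $I_v$ be the relative entropy of the incoming messages and revealed type at a vertex, with respect to independent draws, averaged over its degree, its vacancies and whether it is revealed. By Bayes' rule, these are the mean logarithms of the edge and vertex normalizing constants.

To pass from $N$ to $N+1$, add Poisson($\rho$) edges and a new vertex. Each new half-edge takes over a uniform edge end of its color with probability $1-\gamma+o(1)$. On average this breaks $2\rho$ edges, so the relative entropy increases by $\mathbb E[I_v-\rho I_e]+o(1)$.

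Choose the subsequence defining $\pi$ so that these increments are at least $\kappa$. Let $\chi_r$ be the expected sum of $|\mathrm{Cov}(\tau_o,\tau_v)|^2$ over depth $r$, in the tree behind a vacant half-edge at $o$. By (5) and Fatou's lemma we can fix $(\varepsilon,\pi)$ such that
$$I_v-\rho I_e\ge\kappa,\qquad\sum_r\chi_r<\infty .\tag{6}$$

Changing a message entering $v$ by $z$ reweights the tree posterior by a function of $\tau_v$ that is bounded above and below. It changes the root message by at most $C|z|\,|\mathrm{Cov}(\tau_o,\tau_v)|$, with $C$ independent of depth. By the Efron–Stein inequality, the expected variance of the root message, given the typed ball of radius $r+1$ and its revealed set, is at most $C\chi_r$. So all messages are measurable functions of the typed tree and its revealed set.

Rounding errors are also damped. Round each coordinate of each message to $a^0=\zeta\lfloor y/\zeta+u\rfloor$, where $1/\zeta$ is an integer and the shifts $u$ are independent and uniform on $\{0,\zeta,\dots,1-\zeta\}$. Let $a^j$ be the result of $j$ rounds of belief propagation from $a^0$. Given the messages, the errors are independent, of size $O(\zeta)$ and mean $O(\zeta^2)$. Taylor expansion gives
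$$\mathbb E|a^r-y|^2\le C\zeta^2\chi_{r-1}+O_r(\zeta^3).\tag{7}$$

Label each matched half-edge by $x=(a^0,\dots,a^{r-1})$, which takes finitely many values. Take $r$ large and then $\zeta$ small. The labels have three properties.

- At a vertex, the outgoing labels have arbitrarily small entropy $H_{\rm out}$ given the incoming labels, the revealed type and the shifts. Indeed, these data determine the outgoing $a^1,\dots,a^r$. By (7), the rounding of $a^r$ differs from $a^0$ by $\zeta$ times an integer vector of small mean length.
- The two labels on an edge have mutual information $I'_e\le I_e$. Each is a function of the observations, shifts and boundary messages on its own side, for which $y$ is a sufficient statistic for the color.
- The analogue $I'_v$ of $I_v$ for the labels is at least $I_v-\kappa/16$. This follows from data processing and lower semicontinuity, since $a^0\to y$.

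Given a graph, add noise and choose at random the half-edge orderings, the revealed set and the shifts. Let $\mathcal A_N$ consist of the graphs that, with probability at least $1/2$, then admit labels and revealed types whose vertex statistics are very close to those on $\mathcal T_\gamma$. These statistics record the incoming and outgoing labels and all the random choices at a vertex. Since the labels can be approximated by local functions, $\mathcal A_N$ has the second required property.

A uniform matching with noise added is uniform on its used half-edges. The number of ways to assign revealed types, incoming labels and outgoing labels with the ideal statistics has exponential rate at most
$$2\rho H(x)-I'_v+\kappa/8+H_{\rm out}.$$
The probability that the matching agrees with one such assignment has rate $-\rho H(x,x')=-2\rho H(x)+\rho I'_e$. By (6), the sum of the rates is at most $-3\kappa/4$. Continuity of entropy and Markov's inequality give the first property. ∎

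The law $\nu_\Delta$ need not be Markov. To apply Lemma 6 we make it so by a small rewiring that loses no entropy.

**Lemma 7.** *Fix $\Delta$ and $\varepsilon>0$. For all large $R$ there is a randomized rewiring, preserving types, with the following properties.*

*(i) Applied to $\mathcal G_\Delta$ with a labeling whose empirical law tends to $\nu_\Delta$, it whp makes at most $\varepsilon N$ edits. Its output converges to the Markov tree of the type law of $\nu_\Delta$.*

*(ii) Applied to a uniform color-respecting matching, its output has density at most $e^{o(N)}$ with respect to the uniform law.*

*Proof.* Fix $r$ and $J$. Give each edge an independent uniform class in $\{1,\dots,J\}$, and include it in the colors of its half-edges. Treat the classes in order.

At stage $j$, the *signature* of a half-edge of class $j$ is the typed depth-$r$ tree behind it, in the graph of edges already treated. Within this class, let $n_s$ half-edges have signature $s$, let $n_{ss'}$ of them be matched to signature $s'$, and let $n_k$ have color $k$. Re-pair the class so that
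$$n_{ss'}=n_sn_{s'}/n_k+O(1)$$
whenever $s,s'$ have colors $k,\bar k$. To do this, break uniformly chosen edges where $n_{ss'}$ is too large, and pair the freed ends uniformly subject to the new counts.

Consider a typed tree of diameter at most $r$ whose edges have distinct classes, and split it at its edge of largest class. Its limiting density in the output is the product of the densities of the two pieces, divided by that of the joining color. By induction it has the Markov density. Such trees account for all but $O_r(1/J)$ of the balls of radius $r/2$, and uniform re-pairing creates few short cycles. Letting $r$ and $J$ grow slowly gives the convergence in (i).

If the input is uniform, then by symmetry each class is output uniformly among the matchings with the prescribed counts. These counts are within $O(1)$ of their means, so they have at least inverse-polynomial probability. This proves (ii).

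For uniform input, each class is also still uniform given its signatures. Its discrepancy $\sum|n_{ss'}-n_sn_{s'}/n_k|$ has conditional mean $O(\sqrt N)$ and changes by a bounded amount under a switching. By Azuma's inequality, the total number of edits exceeds $\varepsilon N/2$ with probability at most $e^{-b'N}$ for large $N$. The constant $b'>0$ does not depend on $R$, $r$ or $J$.

We must transfer this bound to the actual input. Since there are polynomially many profiles, whp every profile occurring in $\mathcal G_\Delta$ has $A_R\ge e^{-\sqrt N}$. We may thus fix labeled graphs converging to $\nu_\Delta$ whose profiles $q_R$ satisfy
$$N^{-1}\log A_R(q_R)\to a_R\in[0,\log3]$$
for every $R$. The numbers $a_R$ are nonincreasing. Take $R$ so large that $a_R-a_{R'}<b'/2$ for all $R'>R$.

Conditioning the labeled graph $\mathcal G(q_R)$ on the finer profile $q_{R'}$ gives $\mathcal G(q_{R'})$. This event has probability $A_{R'}/A_R\ge e^{-b'N/2}$. So the edit bound also holds whp for the input $\mathcal G(q_{R'})$.

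In the local limit, each stage breaks edges independently according to their signatures, and joins the freed ends to independent neighborhoods. Hence the limiting number of edits per vertex depends only on the input's local law up to some finite depth $R'$, determined by $R,r,J$. To that depth, $\mathcal G(q_{R'})$ and the actual input have the same limit. ∎

**Lemma 8.** *For every $\eta>0$ and all large $\Delta$ there is $R$ such that $A_R(q)\le e^{\eta N}$ eventually, along any sequence of profiles whose frequencies tend to those of $\nu_\Delta$.*

*Proof.* Take $(\delta,U)$ from Lemma 4 for $\eta/2$. Choose $\kappa\ll b\delta^2$, with $b$ from fact 2, which does not depend on $\Delta$. Take $(\delta',U')$ from Lemma 4 for $\kappa/4$.

Let $\Delta$ be so large that $\nu_\Delta$ is interior to $U\cap U'$, and that $\mathcal G_\Delta$ is whp within $\min(\delta,\delta')N/4$ edits of $\mathcal G$. Let $R$ be so large that Lemma 7 applies with $\varepsilon=\delta'/2$, and that on locally tree-like graphs the profiles under consideration force the empirical law into $U\cap U'$. Finally take $\gamma$ small, and form the planted model from the type law of $\nu_\Delta$.

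Suppose $\limsup D_N/N>\kappa$. By Lemma 5, $\mathcal G_\Delta$ whp has a labeling with empirical law tending to $\nu_\Delta$. Rewire it by Lemma 7. Whp the output lies in $\mathcal A_N$ and has at most $e^{\kappa N/4}$ labelings in $U'$.

On the other hand, condition on the degrees. An output graph and its labeling determine the types. By Lemma 7(ii), each such pair occurs with probability at most $e^{o(N)}$ divided by the number of matchings. The event just described therefore has probability at most $e^{\kappa N/4-\kappa N/2+o(N)}$, a contradiction. Thus $\limsup D_N/N\le\kappa$.

Call a graph good if it satisfies the conclusion of Lemma 4 for $(\delta,U)$. Up to relabeling, the null graph can be coupled within $O(\gamma N)$ edits of $\mathcal G_\Delta$, so it is whp within $\delta N/3$ edits of a good graph. Given typical degrees and edge number, fact 2 shows that it is farther than $2\delta N/3$ with probability at most $e^{-b\delta^2N/10}$. These data have asymptotically the same law in both models. By the entropy inequality and the choice of $\kappa$, the planted graph is that far with probability less than $1/2$.

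The graph $\mathcal G(q)$ can likewise be coupled within $O(\gamma N)$ edits of the planted graph. So with probability at least $1/3$ it has at most $e^{\eta N/2}$ labelings of profile $q$. By the definition of $\mathcal G(q)$, this event has probability at most $e^{\eta N/2}/A_R(q)$. ∎

*Proof of the theorem.* For a labeling $\xi$ of $\mathcal G$ whose set of $*$-vertices is $F$, and for $L\ge4$, define
$$M_L(\xi)=\log\sum_{I\subset F\ \text{independent}}e^{L(|I|-|F|/2)} .$$
Changing one edge changes $M_L$ by at most $L+1$.

We claim that there are deterministic numbers $m_N$ such that, whp, all labelings whose empirical laws are within a given $o(1)$ of $\nu$ satisfy
$$M_L(\xi)=m_N+o(N).\tag{8}$$
Given $\varepsilon>0$, choose $\eta<b\varepsilon^2/(L+1)^2$. Choose $\Delta$ so large that truncation changes $M_L$ by at most $\varepsilon N$ and Lemma 8 applies, and take $R$ from that lemma. By fact 2, the expected number of labelings of profile $q$ for which $M_L$ is $\varepsilon N$ away from its mean in $\mathcal G(q)$ is at most
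$$2A_R(q)\,e^{-b\varepsilon^2N/(L+1)^2}.$$
This is exponentially small, and there are polynomially many profiles. Profiles differing by $o(N)$ give models that can be coupled within $o(N)$ edits, so their means differ by $o(N)$. Since $\varepsilon$ is arbitrary, (8) follows.

Let $\sigma$ be a maximum independent set attaining $S^{\rm loc}_{\mathcal G}$. Let $\tilde\sigma$ be a sample from (2) with $W=0$, where $\beta\to\infty$ so slowly that (1) gives $H(\tilde\sigma\mid\mathcal G)\ge s^0N-o(N)$. Both sets have size $\alpha N-o(N)$. Pass to a subsequence on which both empirical laws converge in distribution. Let $\xi$ and $\tilde\xi$ be their labelings, computed with swaps of slowly growing size. By Lemma 5, both have empirical law tending to $\nu$.

By Lemma 4, $H(\tilde\xi\mid\mathcal G)=o(N)$. Given $\tilde\xi$, the set $\tilde\sigma$ is determined by its unfrozen part, which contains half of the $*$-vertices up to $o(N)$. Hence $H(\tilde\sigma\mid\mathcal G)\le m_N+o(N)$. By (8), for every fixed $L$, whp
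$$M_L(\xi)\ge s^0N-o(N).$$

All but $o(N)$ vertices of the $*$-set $F$ of $\xi$ are paired, so each term in this sum is at most $e^{o(N)}$. The terms with $|I|<|F|/2-N/\sqrt L$ contribute at most $2^Ne^{-N\sqrt L}$. There are therefore at least $e^{s^0N-o(N)}$ independent sets $I\subset F$ that miss at most $N/\sqrt L+o(N)$ pairs.

Fix $\ell$. For each such $I$, let $D$ be the union of the tight subsets of $I\setminus\sigma$ with at most $\ell$ vertices. Because $I$ is independent and $\sigma$ is maximum, every $D'\subset I\setminus\sigma$ satisfies $|\partial D'|\ge|D'|$. So unions of these tight sets are tight, and
$$\sigma_I=(\sigma\setminus\partial D)\cup D$$
is an exact maximum independent set. Adding the tight sets one at a time reaches it by swaps of at most $2\ell$ vertices.

The set $\sigma_I$ contains $I\cap\sigma$. Since $\nu$ is carried by short-ranged patterns, for all but $o_\ell(1)N$ vertices $v\in F\setminus\sigma$ the spare vertices implied by $v$ form, with $v$, a tight set of size at most $\ell$. If $v\in I$ and $I$ misses no pair within distance $2\ell$ of $v$, this set lies in $I$, and $v\in\sigma_I$.

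Thus $\sigma_I$ contains all but $(o_\ell(1)+o_L(1))N$ vertices of $I$, where $L\to\infty$ is taken before $\ell\to\infty$. Since $|\sigma_I\cap F|\le|F|/2+o(N)$, it also determines $I$ up to a comparable number of errors. The number of distinct sets $\sigma_I$ is therefore at least $\exp N(s^0-o_\ell(1)-o_L(1))$. Letting $L\to\infty$ and then $\ell\to\infty$ gives $S^{\rm loc}_{\mathcal G}\ge s^0N-o(N)$ whp. ∎

In summary, the ground-state entropy density of random vertex cover exists at every fixed mean connectivity, and the limits $N\to\infty$ and $T\to0$ commute for the entropy. Any gap between the true thermal and ground-state entropies, such as the one suggested by the estimates of Ref. [2], must close as $T\to0$. The whole entropy comes from rearranging the unfrozen pairs of any single minimum cover. The theorem does not say that the one-step estimate of Ref. [2] is exact, and it gives no rate of convergence. The pair structure of the unfrozen vertices is used throughout, so the argument does not directly cover the $\pm J$ spin glass or maximum satisfiability.
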